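# A Short Proof of the FPTAS for Monotone Low-Rank Functions Over a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mittal and Schulz gave a fully polynomial time approximation scheme (FPTAS) for minimizing a positive function of a fixed number of positive linear forms over a polytope, provided the function is monotone and grows at most polynomially under scaling. We prove their theorem without multi-objective optimization. We cut the polytope into polynomially many cells on which the objective is almost constant, and take an arbitrary point from each. The subdivision is a known device, and the simplification is that nothing else is needed. Under a two-sided scaling condition, the same proof covers non-monotone objectives and maximization. We also show that a deterministic algorithm which can only evaluate the objective cannot avoid a search of comparable size.

## 1 Introduction

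Products and sums of ratios of a few linear forms are standard non-convex objectives. They have *low rank*, meaning that they depend on the variables only through a small number of linear forms. In this paper we study the problem

$$
\begin{array}{ll}\min & f(x)=g(a_1^Tx,\ldots,a_k^Tx)\\ \text{s.t.} & x\in P,\end{array}\tag{1}
$$

where $k$ is fixed, $P\subset\mathbb R^n$ is a non-empty polytope, $g$ is continuous, and $f>0$ on $P$. We write $Ax=(a_1^Tx,\ldots,a_k^Tx)$ and compare vectors componentwise. An FPTAS takes a rational $\epsilon\in(0,1]$ and returns a feasible point of value at most $1+\epsilon$ times the minimum, in time polynomial in the input size and $1/\epsilon$. For maximization, the value must be at least $1-\epsilon$ times the maximum.

Mittal and Schulz (2013, Theorem 3.3) showed that (1) has an FPTAS under the following conditions.

1. $g(y)\le g(y')$ whenever $0\le y\le y'$.
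2. For a known constant $c$, $g(\lambda y)\le\lambda^c g(y)$ whenever $y\ge0$ and $\lambda>1$.
3. Each $a_i^Tx$ is positive on $P$.

Condition 2 will be applied only where $g$ is positive, so we may enlarge $c$ to a positive integer.

We use their computational model:

- The rational vectors $a_i$ are part of the input.
- The function $g$ is evaluated by a polynomial time oracle.
- The polytope $P$ is rational and has a polynomial time separation oracle. As usual, the input includes a bound on the encoding length of each inequality in some description of $P$.

**Our results:**

1. **A short proof of the FPTAS.** We prove the theorem of Mittal and Schulz under their hypotheses and with their bound on the number of linear programs (Section 3). The only result we cite for it is the polynomial solvability of linear programs.

2. **Extensions.** If Conditions 1 and 2 are replaced by a weaker two-sided scaling condition, the same proof gives an FPTAS for both minimization and maximization (Section 4). If Conditions 1–3 hold and $f$ is quasi-concave, one further step returns an extreme point (Section 5).

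3. **A lower bound.** Let $[m,M]$ be the range of the forms on $P$. For $k\ge2$ and $c=k$, a deterministic algorithm with only evaluation access to $g$ needs $\Omega((\log(M/m)/\epsilon)^{k-1})$ evaluations in the worst case (Section 6). So the enumeration that remains in our proof cannot be dispensed with.

**Related work:** The original proof treats the forms as separate objectives. It builds an approximate Pareto front using the gap theorem of Papadimitriou and Yannakakis (2000), discards dominated points, shows that some optimum is Pareto-optimal, and transfers the guarantee from the front to $f$. We omit all of these steps except the final inequality of the transfer, which is due to Mittal and Schulz. Büsing et al. (2012) construct the front from reference point problems, again through the gap theorem.

Choosing one point per cell of a multiplicative grid is how Papadimitriou and Yannakakis prove that small approximate fronts *exist*. For a polytope each cell is a linear program, so that argument is already an algorithm. Depetrini and Locatelli (2011) use grids of linear programs for sums and products of ratios, and Shen and Wang (2017) use them for problems of type (1). The shortest earlier route we know is to take the proof of Theorem 1 of Herzel et al. (2019), which minimizes one objective in each strip of a grid on the others, and combine it with the transfer inequality.

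Compared with that route our gain is modest, and we claim no new algorithmic principle. We need no distinguished objective, no optimization within a cell, and no dominance relation. The cells also have short rational descriptions, so no roots or high powers of $1+\epsilon$ have to be computed or rounded.

## 2 Preliminaries on Linear Programming

We use two standard results. Both concern a rational polytope $Q\subset\mathbb R^n$ given as in our computational model. The second is needed only in Section 5.

**Theorem 2.1 (Grötschel, Lovász, and Schrijver (1988), Theorem 6.4.9)** *In polynomial time, one can either assert that $Q$ is empty or find a rational point of $Q$ minimizing a given rational linear function.*

**Theorem 2.2 (Grötschel, Lovász, and Schrijver (1988), Theorem 6.5.11)** *Given a rational $x\in Q$, one can find in polynomial time at most $n+1$ extreme points of $Q$ whose convex hull contains $x$.*

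Theorem 2.1 also applies to $P$ with additional rational inequalities: to separate, test those inequalities and then call the oracle for $P$.

## 3 The Approximation Scheme

### 3.1 Statement and Proof

**Theorem 3.1** *For fixed $k$, problem (1) admits an FPTAS under Conditions 1–3.*

**Proof.** By Theorem 2.1, compute the least value $m$ and the greatest value $M$ taken by any of the forms $a_i^Tx$ on $P$. These numbers have polynomial encoding length, and $m>0$ by Condition 3. Put $N=\lceil 2c/\epsilon\rceil$ and $\rho=1+1/N$, so that $\rho^c\le e^{\epsilon/2}\le1+\epsilon$.

For each integer $0\le j\le\log_2(M/m)$, cut $[2^jm,2^{j+1}m]$ into $N$ closed pieces of equal length. The pieces cover $[m,M]$, and two numbers in the same piece have ratio at most $\rho$. For every $k$-tuple $(I_1,\ldots,I_k)$ of pieces, use Theorem 2.1 to find a point in the *cell*

$$
\{x\in P:\ a_i^Tx\in I_i\ \text{ for } i=1,\ldots,k\},
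$$

unless the cell is empty. There are polynomially many cells, each with a description of polynomial size. Return the point found with the least value of $f$.

An optimal solution $x^*$ lies in some cell. The point $x'$ found in that cell satisfies $Ax'\le\rho Ax^*$, so Conditions 1 and 2 give

$$
f(x')\le g(\rho Ax^*)\le\rho^cf(x^*)\le(1+\epsilon)f(x^*).\qquad\square
$$

### 3.2 Running Time

There are $T=N(1+\lfloor\log_2(M/m)\rfloor)$ pieces. After computing $m$ and $M$, the scheme solves

$$
T^k=O\big((\log(2M/m)/\epsilon)^k\big)
$$

feasibility problems and evaluates $g$ at most once for each. Every such problem adds $2k$ inequalities to $P$. Their right-hand sides have the form $2^jm(1+p/N)$ with $0\le p\le N$, so their encoding length is polynomial in the input size and $\log(1/\epsilon)$.

The statement of Mittal and Schulz also records that their gap problem is solvable in polynomial time. This is Theorem 2.1 applied to $\{x\in P:Ax\le v\}$ for the given vector $v$, and our proof does not use it.

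## 4 Applications Beyond Monotone Minimization

Any two points of a cell are close in both directions. Hence Conditions 1 and 2 can be replaced by the following consequence of them:

$$
g(y)\le\lambda^cg(z)\quad\text{whenever } z>0,\ \lambda>1 \text{ and } z/\lambda\le y\le\lambda z.\tag{2}
$$

**Theorem 4.1** *Let $k$ be fixed. If Condition 3 holds and (2) holds for a known constant $c$, then minimizing and maximizing $f$ over $P$ both admit an FPTAS.*

**Proof.** If $x$ and $x'$ lie in the same cell, then $Ax/\rho\le Ax'\le\rho Ax$, and symmetrically. By (2),

$$
f(x)/(1+\epsilon)\le f(x')\le(1+\epsilon)f(x).
$$

Take $x$ to be a minimizer or a maximizer, and $x'$ the point found in its cell. $\square$

**Corollary 4.2** *For a fixed number of linear forms, all positive on $P$, there is an FPTAS for minimizing and for maximizing their product, a sum of forms and products of pairs of forms, or a sum of ratios of forms.*

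**Proof.** A product of $k$ variables satisfies (2) with $c=k$. Each of $y_i$, $y_iy_j$ and $y_i/y_j$ satisfies it with $c=2$, and (2) is preserved under sums. $\square$

For a sum of $r$ ratios, the exponent in our running time is $2r$. The separate argument of Mittal and Schulz for that case achieves $r$.

## 5 Extreme Point Solutions for Quasi-Concave Functions

Recall that $f$ is quasi-concave on $P$ if every set $\{x\in P:f(x)\ge t\}$ is convex. The following guarantee appears in Goyal and Ravi (2013) and in Mittal and Schulz (2013). We obtain it by rounding to an extreme point, an idea used by Goyal, Genc-Kaya, and Ravi (2011) for products of two forms.

**Theorem 5.1** *Let $k$ be fixed. If Conditions 1–3 hold and $f$ is quasi-concave on $P$, then (1) admits an FPTAS that returns an extreme point of $P$.*

**Proof.** Let $\hat x$ be the output of Theorem 3.1. By Theorem 2.2, find extreme points $q_1,\ldots,q_s$ whose convex hull contains $\hat x$, and put $t=\min_jf(q_j)$. The convex set $\{x\in P:f(x)\ge t\}$ contains every $q_j$, and hence contains $\hat x$. So the best $q_j$ has value $t\le f(\hat x)$. $\square$

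This avoids the approximate convex Pareto sets and the Farkas argument used by Mittal and Schulz. Their algorithm has one feature that ours lacks: its linear programs add no constraints to $P$.

## 6 A Lower Bound on the Number of Evaluations

We adapt the classical adversary argument for Lipschitz minimization (see Nemirovski and Yudin (1983)) to Conditions 1 and 2. In this section the forms are the coordinates of $\mathbb R^k$, and $g$ is defined on $\mathbb R^k_+$.

**Theorem 6.1** *Let $k\ge2$ and $J\ge1$ be integers, and let $\epsilon\in(0,1]$ be rational. There is a rational polytope $P$ of positive vectors, with $M/m=(1+2\epsilon)^{2kJ}$, that has the following property. Suppose a deterministic algorithm accesses $g$ only by evaluation, and solves (1) within a factor $1+\epsilon$ for every admissible $g$ satisfying Conditions 1 and 2 with $c=k$. Then for some such $g$ it makes at least*

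$$
J^{k-1}\ge\left(\frac{\ln(M/m)}{4k\epsilon}\right)^{k-1}
$$

*evaluations.*

**Proof.** Put $\gamma=1+2\epsilon$. Let $Z$ consist of the $(J+1)^{k-1}$ vectors $z$ with $z_1,\ldots,z_{k-1}\in\{1,\gamma^2,\ldots,\gamma^{2J}\}$ and $\prod_{i=1}^k z_i=1$. Let $P=\operatorname{conv}(Z)$. Then $M=\gamma^{2J}$ and $m=\gamma^{-2(k-1)J}$, and the displayed inequality follows from $\ln\gamma\le2\epsilon$. For $z\in Z$, define

$$
g_0(y)=\prod_i y_i,\qquad g_z(y)=\min\Big\{g_0(y),\ \gamma^{-1}\max_i\,(y_i/z_i)^k\Big\}.
$$

These functions are continuous, monotone, homogeneous of degree $k$, and positive on $P$. We have $g_z(z)=1/\gamma$. Applying the weighted arithmetic-geometric mean inequality in each coordinate shows that $g_0\ge1$ on $P$.

We claim that for each $y$, at most one $z\in Z$ has $g_z(y)\ne g_0(y)$. For such a $z$, the numbers $u_i=y_i/z_i$ are positive and satisfy

$$
(\max_i u_i)^k<\gamma\prod_iu_i\le\gamma\,(\max_i u_i)^{k-1}\min_i u_i.
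$$

Thus $u_i/u_j<\gamma$ for all $i,j$. If $z'$ has the same property, then the numbers $w_i=z_i/z_i'$ satisfy $w_i/w_j<\gamma^2$ for all $i,j$. They are integer powers of $\gamma^2$, so they are all equal. Their product is $1$, so $z=z'$.

Now suppose that the algorithm makes fewer than $J^{k-1}$ evaluations on $g_0$ and returns $\hat x$. By the claim, some $g_z$ agrees with $g_0$ at all queried points and at $\hat x$. The algorithm therefore returns $\hat x$ on $g_z$ as well. But $g_z(\hat x)\ge1>(1+\epsilon)g_z(z)$, a contradiction. $\square$

The exponent $k-1$ is attained under Conditions 1–3. Following Herzel et al. (2019), leave the last form uncut and minimize it over each of the $T^{k-1}$ resulting cells. The inequality $Ax'\le\rho Ax^*$ in the proof of Theorem 3.1 still holds.
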